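# MINIMAX ESTIMATION AND CLASSIFICATION OVER CONVEX CLASSES WHEN THE FEATURE DISTRIBUTION IS ARBITRARY

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that the conditional probability in a two-class problem belongs to a given convex class, and that nothing is assumed about the feature distribution. With the worst case taken over both, we determine the minimax risks up to constant factors at every sample size. The excess classification risk is governed by a shattering dimension at the level 1/2. The squared $L_2$ estimation risk is governed in the same way by the fat-shattering dimension. The lower bound for estimation requires one member of the class to be bounded away from 0 and 1, and its constant depends on that bound. All other constants in these results are absolute. There are no logarithmic factors and no growth conditions. One estimator attains both upper bounds, with exponential tails. These results identify the convex classes for which classification is easier than estimation; no class closed under interchanging the labels is among them. We also show that the uniform local entropy of every convex class is equivalent to its fat-shattering dimension.

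*Key words and phrases:* Conditional probability, convex class, fat-shattering dimension, local entropy, minimax risk, nonparametric classification.

## 1. Introduction

This paper asks how well one can estimate a conditional probability, and how well one can classify, knowing only that the conditional probability lies in a given convex class.

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be i.i.d., where $X_i\in\mathcal X$ has an unknown distribution $\mu$, $Y_i\in\{0,1\}$, and $f(x)=P\{Y_i=1\mid X_i=x\}$. Write $\|\cdot\|_2$ for the $L_2(\mu)$ norm, and $\mathcal E(\kappa)$ for the error probability of a classifier $\kappa$ minus the Bayes error. For a class $\mathcal F$, put
$$R(\mathcal F;n)=\inf_{\hat f}\sup_{\mu,\,f\in\mathcal F}E\|\hat f-f\|_2^2,\qquad r(\mathcal F;n)=\inf_{\hat\kappa}\sup_{\mu,\,f\in\mathcal F}E\,\mathcal E(\hat\kappa).$$
Both suprema run over all feature distributions.

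Yang (2000) constructed estimators that are minimax-rate adaptive over countably many convex classes, assuming regular rates and a common member bounded away from 0 and 1. He passed to classification through the plug-in inequality $r\le2\sqrt R$. His theorem does not say what the minimax rates are. Moreover, the plug-in inequality need not give the right order. It does under a sufficient condition of Yang (1999), which covers Besov and Lipschitz classes, but it does not for monotone functions. Two questions therefore remain for a general convex class: what are $R$ and $r$, and when is classification the easier problem?

The closest earlier work is as follows. Kearns and Schapire (1994) introduced the fat-shattering dimension $D(\gamma)$ for this model, and Alon, Ben-David, Cesa-Bianchi and Haussler (1997) showed that its finiteness characterizes learnability. Simon (1996) and Bartlett and Long (1998) gave quantitative bounds. Mendelson and Vershynin (2003) bounded the $L_2$ entropy at scale $\gamma$ by $CD(c\gamma)\log(2/\gamma)$. Rudelson and Vershynin (2006) removed the logarithm under a growth condition on $D$, and Rakhlin, Sridharan and Tsybakov (2017) obtained minimax estimation rates for entropies of power growth. For a known $\mu$, Prasadan and Neykov (2024) characterized regression rates over convex classes by local entropy. For classification, the counting arguments of Alon, Hanneke, Holzman and Moran (2021) for partial concepts lead to bounds with extra logarithmic factors.

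We prove that for convex $\mathcal F$,
$$r(\mathcal F;n)\asymp\sup_{\gamma>0}\min\Big\{\gamma,\sqrt{D_0(\gamma)/n}\Big\},\qquad R(\mathcal F;n)\asymp\sup_{\gamma>0}\min\big\{\gamma^2,D(\gamma)/n\big\}. \tag{1}$$
Here $D_0$ counts only shattering around the level $f=1/2$. The first relation holds with absolute constants. In the second, the lower bound needs a member with values in $[a,1-a]$, and its constant is proportional to $a$. Thus the elementary hypercube lower bound always has the right order, however irregular the class. To our knowledge, neither relation was known in this generality.

The main idea is that the logarithm in entropy bounds pays for rare large values, and in a convex class such values are cheap to describe. An average of $B$ independent random members is again a member, and it still shows the rare large values of each. A description of the average therefore describes all $B$ members at a fraction $1/B$ of the cost for each.

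Section 2 defines the estimator and Section 3 gives its risk bound. Sections 4 and 5 treat the minimax risks for estimation and classification. Section 6 works out an example, and Section 7 contains the proofs.

## 2. Method of Estimation

We work with $h=2f-1$, $\mathcal H=\{2f-1:f\in\mathcal F\}$ and $V_i=2Y_i-1$. For measurability, we assume throughout that $\mathcal H$ has a countable subset whose restriction to each finite set is dense in that of $\mathcal H$. The letters $c,C$ denote positive absolute constants that may change from line to line. Put $\operatorname{sgn}0=1$.

Fix $0<\gamma_0\le\gamma_1\le2$. For a prediction $z\in[-1,1]$ of a value $y\in[-1,1]$, let
$$\ell(z,y)=\tfrac16\big\{(\gamma_0/\gamma_1)^2(z-y)^2+\gamma_0(-y\operatorname{sgn}z)^+\big\}\in[0,1].$$
The second term measures classification, because the plug-in rule of $\hat f=(1+\hat h)/2$ has excess error $\mathcal E(\hat f)=\int(-h\operatorname{sgn}\hat h)^+d\mu$. Each term is nonnegative and quasi-convex in $z$. Hence a median $z^*$ of a random prediction $z$ satisfies
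$$\ell(z^*,y)\le2E\,\ell(z,y). \tag{2}$$

For $\mathbf x=(x_1,\ldots,x_N)$, a *leave-one-out rule* $\phi$ gives a prediction $\phi(i,v_{-i})\in[-1,1]$ at $x_i$ from the labels $v_{-i}$ of the other points. Let $P_h$ be the law of independent signs with means $h(x_1),\ldots,h(x_N)$. Define
$$L(\phi,h,v)=\sum_{i=1}^N\ell\big(\phi(i,v_{-i}),h(x_i)\big),\qquad \Psi_{\mathbf x}(\phi)=\sup_{h\in\mathcal H}\log E_{P_h}e^{c_0L(\phi,h,V)},$$
where $c_0$ is an absolute constant fixed in Section 7. The estimator is built in three steps.

- *Step 1.* Enumerate the rules with rational values. Let $\phi_{\mathbf x}$ be the first one for which $\Psi_{\mathbf x}$ is within $n\gamma_0^2$ of its infimum over these rules.
- *Step 2.* Given $Z_1,\ldots,Z_{N-1}$ and a point $x$, form all $N!$ orderings $\mathbf x$ of $(X_1,\ldots,X_{N-1},x)$. Each $\phi_{\mathbf x}$ gives a prediction at $x$. Let $\hat h_{N-1}(x)$ be their lower median.
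- *Step 3.* Let $\hat h(x)$ be the lower median of $\hat h_{N-1}(x)$ over $n/2<N\le n$, and put $\hat f=(1+\hat h)/2$.

The estimator does not use $\mu$. We make no claim that it can be computed efficiently. The leave-one-out approach goes back to Haussler, Littlestone and Warmuth (1994). Step 3 and its martingale analysis are adapted from Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy (2023).

## 3. Risk Bound

**A. Two dimensions.** We say that $\mathcal H$ *$\gamma$-shatters $x_1,\ldots,x_d$ at levels $\alpha_1,\ldots,\alpha_d$* if for every $s\in\{\pm1\}^d$ there is $h_s\in\mathcal H$ with
$$s_i\{h_s(x_i)-\alpha_i\}\ge\gamma,\qquad 1\le i\le d.$$
Let $D(\gamma)$ be the supremum of the sizes of sets that are $\gamma$-shattered at some levels. Let $D_0(\gamma)$ be the same supremum with all levels equal to zero. Put
$$\varepsilon_n=\sup_{\gamma>0}\min\Big\{\gamma,\sqrt{D(\gamma)/n}\Big\},\qquad \varepsilon_n^0=\sup_{\gamma>0}\min\Big\{\gamma,\sqrt{D_0(\gamma)/n}\Big\}.$$
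Then $\varepsilon_n^0\le\varepsilon_n\le1$. Also, $D(\gamma)\le n\gamma^2$ for $\gamma>\varepsilon_n$, and $D_0(\gamma)\le n\gamma^2$ for $\gamma>\varepsilon_n^0$.

**B. A simultaneous bound.**

**Theorem 1.** *Let $\mathcal F$ be convex, and let $0<\gamma_0\le\gamma_1\le2$ satisfy $D(\gamma_1)\le n\gamma_1^2$ and $D_0(\gamma_0)\le n\gamma_0^2$. For the estimator of Section 2, put*
$$W=\frac{\|\hat f-f\|_2^2}{\gamma_1^2}+\frac{\mathcal E(\hat f)}{\gamma_0}.$$
*Then for every $\mu$, every $f\in\mathcal F$ and every $x>0$,*
$$EW\le C,\qquad P\Big\{W>C\Big(1+\frac{x}{n\gamma_0^2}\Big)\Big\}\le e^{-x}.$$

**Remarks.** 1. Take $\gamma_0=\gamma_1=c\epsilon$. Then $\|\hat f-f\|_2\le\epsilon$ with probability at least $1-\delta$ once
$$n\ge C\,\frac{D(c\epsilon)+\log(1/\delta)}{\epsilon^2}.$$
Taking $\gamma_1=2$ instead gives the same statement for $\mathcal E(\hat f)\le\epsilon$, with $D_0$ in place of $D$.

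2. The theorem also applies to regression with responses in $[0,1]$. One replaces each response by a Bernoulli variable with that mean.

## 4. Minimax Risk for Estimation

**Theorem 2.** *For every convex $\mathcal F$ and every $n$, $R(\mathcal F;n)\le C\varepsilon_n^2$. If $\mathcal F$ also has a member with values in $[a,1-a]$, where $a>0$, then $R(\mathcal F;n)\ge ca\,\varepsilon_n^2$.*

Convexity cannot be dropped. On the positive integers, the functions $f_j=\frac12+\frac14I_{\{j\}}$ have $D(\gamma)\le1$. But Fano's inequality, with $\mu$ uniform on $\lfloor n/\log n\rfloor$ points, gives $R\ge c\,n^{-1}\log n$ for large $n$.

Theorem 2 has a geometric counterpart. Consider subsets of $\mathcal H$ whose members lie within $L_2(\mu)$ distance $\epsilon$ of some $h_0\in\mathcal H$ and are more than $\epsilon/2$ apart. Let $M_{\rm loc}(\epsilon)$ be the supremum of their sizes over all $\mu$ and $h_0$.

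**Theorem 3.** *For every convex $\mathcal F$ and every $\epsilon>0$,*
$$\tfrac13D(\epsilon)\le\log M_{\rm loc}(\epsilon)\le C\,D(c\epsilon).$$

The corresponding statement for global entropy is false, even for the class of constants. For local entropy, convexity replaces the growth condition of Rudelson and Vershynin (2006).

## 5. Implication for Classification

**Theorem 4.** *For every convex $\mathcal F$ and every $n$,*
$$c\,\varepsilon_n^0\le r(\mathcal F;n)\le C\,\varepsilon_n^0.$$

Consequently, for a convex class with a member bounded away from 0 and 1, the plug-in inequality gives the right order if and only if $\varepsilon_n^0\asymp\varepsilon_n$. A weak symmetry is enough for this.

**Corollary 1.** *Let $\mathcal F$ be convex. Suppose that for some $0<\theta\le1/2$, we have $\frac12+\theta(f-g)\in\mathcal F$ whenever $f,g\in\mathcal F$. Then*
$$c\,\theta\sqrt{R(\mathcal F;n)}\le r(\mathcal F;n)\le2\sqrt{R(\mathcal F;n)},$$
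*and the plug-in classifier of every minimax-rate optimal estimator is minimax-rate optimal. The assumption holds with $\theta=1/2$ if $\mathcal F$ is closed under $f\mapsto1-f$.*

**Remarks.** 1. Each lower bound uses a single uniform distribution on a finite set. So in the setting of Theorems 2 and 4, knowing $\mu$ or having unlabeled data improves the worst-case risks by at most a constant factor. See Göpfert et al. (2019) for related conclusions about VC classes.

2. The results concern the worst case over $\mu$. Rates can be faster for a particular $\mu$, or under a margin condition (Audibert and Tsybakov (2007)).

## 6. An Example

Let $\mathcal H$ consist of the convex 1-Lipschitz functions from the unit ball of $\mathbb R^m$ to $[-1,1]$. For small $\gamma$, with constants depending on $m$,
$$D(\gamma)\asymp\gamma^{-m/2},\qquad D_0(\gamma)\asymp\gamma^{-(m-1)/2}.$$
The verification uses a standard packing argument (cf. Dudley (1974)).

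For the lower bounds, take $\delta$-separated points $x_i$, with $\delta\le1$. For a set $S$ of indices, let
$$h_S(x)=\max\Big\{\tfrac12|x|^2,\ \max_{i\in S}\big(\langle x_i,x\rangle-\tfrac12|x_i|^2+\tfrac12\delta^2\big)\Big\}-\tfrac12-\tfrac14\delta^2.$$
Then $h_S(x_i)=(|x_i|^2-1)/2\pm\delta^2/4$, with the plus sign exactly when $i\in S$. Packing the ball gives the bound for $D$, and packing the unit sphere gives the bound for $D_0$.

Conversely, suppose that the points $x_i$ are $\gamma$-shattered. Take the function that is high only at $x_i$, and let $g_i$ be a subgradient of it at $x_i$ with $|g_i|\le1$. Adding the subgradient inequalities for $i$ and $j$ gives $\langle g_i-g_j,x_i-x_j\rangle\ge4\gamma$. So the points $x_i+g_i$ are $\sqrt{8\gamma}$-separated in the ball of radius 2, which bounds $D$.

At level zero, each $x_i$ is at distance at least $2\gamma$ from the convex hull of the others. Let $g_i$ now be the unit normal of this separation. The points $x_i+g_i$ are again $\sqrt{8\gamma}$-separated, and they lie on the boundary of a convex body in the ball of radius 2. That boundary is a 1-Lipschitz image of the sphere of radius 2, which bounds $D_0$.

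Theorems 2 and 4 now give, in every dimension,
$$\sqrt{R(\mathcal F;n)}\asymp n^{-2/(m+4)},\qquad r(\mathcal F;n)\asymp n^{-2/(m+3)}.$$
By Theorem 1, one estimator attains both rates.

## 7. Proof of the Results

All priors below have finite support. We write $I$ for mutual information and $\mathrm{KL}$ for Kullback–Leibler divergence. A *message* about a random function is generated from that function and from fresh independent randomness. Separately generated messages are conditionally independent given the function. Hence the information they carry jointly is at most the sum of their individual informations.

### A. Describing signs

The first lemma is a halving argument in the manner of Alon et al. (2021), with shattered sets weighted by their probability as in Hanneke (2012).

**Lemma 1.** *Let $u$ be a random element of a finite class $\mathcal G$ of functions on a probability space $(T,\nu)$. Suppose that $\mathcal G$ $\gamma$-shatters at level zero no set of more than $d\ge1$ points. For $0<\eta\le1/2$, there is a message $M$ about $u$, determining a function $s_M:T\to\{\pm1\}$, such that*
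$$I(u;M)\le Cd\log^2(1/\eta),\qquad \nu\{t:s_M(t)u(t)\le-\gamma\}\le\eta\quad\text{a.s.}$$

We call $s_M(t)$ the *report* at $t$. It *errs* if $s_M(t)u(t)\le-\gamma$.

**Proof.** Put $\lambda=4d/\eta$. For $F\subset\mathcal G$, let $a_j(F)$ be the $\nu^j$-measure of the $j$-tuples that $F$ $\gamma$-shatters at level zero. Let $a_0(F)$ be the indicator that $F$ is nonempty. Set
$$S(F)=\sum_{j=0}^d\frac{\lambda^j}{j!}a_j(F).$$
For nonempty $F$, we have $1\le S(F)\le(4e/\eta)^d$.

Let $F_t^\pm=\{g\in F:\pm g(t)\ge\gamma\}$. A tuple shattered by either class is shattered by $F$. If it is shattered by both, then $F$ shatters the tuple with $t$ appended. Therefore
$$S(F_t^+)+S(F_t^-)\le S(F)+S_t(F),$$
where $S_t$ is defined like $S$, but counts the tuples that remain shattered when $t$ is appended. Since $a_{d+1}=0$,
$$\int S_t(F)\,d\nu(t)=\sum_{j<d}\frac{\lambda^j}{j!}a_{j+1}(F)\le\frac d\lambda S(F)=\frac\eta4S(F).$$
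Call $t$ *regular* if $S_t(F)\le S(F)/2$. The other points have measure at most $\eta/2$. Let $s_F(t)$ be the sign whose class $F_t^\pm$ has the larger value of $S$, with ties resolved as $+$. At a regular point, the class with the opposite sign has value at most $3S(F)/4$.

Start with $F=\mathcal G$. If $s_F$ errs on a set of measure at most $\eta$, stop and put $s_M=s_F$. Otherwise the regular error points have measure at least $\eta/2$. Draw a fresh i.i.d. sequence from $\nu$, and record the index of its first regular error point $t$. Replace $F$ by $F_t^{-s_F(t)}$, which contains $u$, and repeat. There are at most $Cd\log(1/\eta)$ rounds.

The message consists of this many sequences, which are independent of $u$, and the recorded indices, padded with zeros. Each index has mean at most $2/\eta$, and hence entropy at most $C\log(1/\eta)$. The information is at most the sum of these entropies. ∎

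Convexity enters the upper bounds through the next observation.

**Lemma 2.** *Let $h=h^{(1)},h^{(2)},\ldots,h^{(B)},g$ be i.i.d. from a prior on a convex class $\mathcal H$. For $0<\lambda\le1$, put*
$$u=(1-\lambda)g+\frac\lambda B\sum_{i=1}^Bh^{(i)}\in\mathcal H. \tag{3}$$
*Every message $M$ about $u$ is a message about $h$, and $I(h;M)\le I(u;M)/B$.*

**Proof.** By independence and data processing,
$$\sum_iI(h^{(i)};M)\le I(h^{(1)},\ldots,h^{(B)};M)\le I(u;M).$$
The $B$ terms on the left are equal by symmetry. ∎

### B. Reducing uncertainty with information of order $d$

**Lemma 3.** *Let $\mathcal H$ be convex with $D(\gamma)\le d$, where $d\ge1$. Let $h$ have a prior on $\mathcal H$, let $\mu$ be a finite measure, and let $0<\theta<1$. There is a message $M$ with $I(h;M)\le C_\theta d$ and*
$$\int E\operatorname{Var}(h(x)\mid M)\,d\mu\le\theta\int\operatorname{Var}h(x)\,d\mu+C_1\gamma^2\mu(\mathcal X).$$
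*Here $C_1=36\cdot73$, and $C_\theta$ depends only on $\theta$.*

The proof uses medians of noisy sums, as in the sketches of Charikar, Chen and Farach-Colton (2004), and intersects intervals as in Lepski (1990).

**Proof.** Put $K^2=C_1/\theta$, $\bar h=Eh$ and $w^2(x)=\gamma^2+\operatorname{Var}h(x)/K^2$. Let $X$ be independent of everything else, with law $\nu$ proportional to $w^2d\mu$. Put $\xi=(h-\bar h)(X)/w(X)$, so that $E(\xi^2\mid X)\le K^2$. It suffices to find a function $\hat\xi$ of $(X,M)$ with $E(\hat\xi-\xi)^2\le C_1$.

*One scale.* For an integer $k\ge0$, let
$$B=\lceil2^{k/2}/K^2\rceil\le2^k,\qquad J=\lceil2^kK\rceil+1.$$
Let $u$ be given by (3) with $\lambda=1$, and write
$$S=B(u-\bar h)(X)/w(X)=\xi+\zeta.$$
Given $(X,h)$, the variable $\zeta$ has mean zero and variance at most $(B-1)K^2\le2^{k/2}$. Also $ES^2\le BK^2$. Chebyshev's inequality gives
$$P(|\zeta|>2^k\mid X,h)\le2^{-3k/2},\qquad P\{|S|>(J-1)2^k\}\le8^{-k}. \tag{4}$$

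Consider the functions
$$(x,j)\mapsto u(x)-\bar h(x)-j2^kw(x)/B,\qquad j=-J,\ldots,J.$$
A set of pairs shattered at level zero cannot contain the same $x$ twice, so it has at most $d$ elements. Apply Lemma 1 with the product of $\nu$ and the uniform law on $j$, and with $\eta=8^{-k}/(2J+1)$.

With probability at least $1-8^{-k}$, none of the reports at the points $(X,j)$ errs. Since $2^kw/B\ge\gamma$, the report is then $+$ when $S\ge(j+1)2^k$, and $-$ when $S\le(j-1)2^k$. Let $\hat S$ be the largest $j2^k$ with report $+$, or zero if there is none. By (4), $|\hat S-S|\le2\cdot2^k$ except with probability $2\cdot8^{-k}$.

Repeat this construction three times, independently given $h$, and let $\hat\xi_k$ be the median of the three values of $\hat S$. By (4), the probability that two repetitions have $|\zeta|>2^k$ is at most $3\cdot8^{-k}$. Hence
$$P\{|\hat\xi_k-\xi|>3\cdot2^k\}\le9\cdot8^{-k}. \tag{5}$$

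*All scales.* Choose $k_1\ge0$ with $2^{k_1}\ge2/\gamma\ge|\xi|$, and put $\hat\xi_{k_1}=0$. Let $M$ collect the messages for $k<k_1$. By Lemmas 1 and 2,
$$I(h;M)\le Cd\sum_{k\ge0}(k+\log K)^2K^22^{-k/2}\le C_\theta d.$$

Consider the intervals with centers $\hat\xi_k$ and radii $3\cdot2^k$. Intersect them in the order $k_1,k_1-1,\ldots,0$ for as long as the intersection is nonempty. Let $\hat\xi$ be the midpoint of the last nonempty intersection.

Let $k_*$ be the least index such that all intervals with $k\ge k_*$ contain $\xi$. Then $|\hat\xi-\xi|\le6\cdot2^{k_*}$, and (5) gives $P(k_*=k+1)\le9\cdot8^{-k}$. Therefore
$$E(\hat\xi-\xi)^2\le36\Big(1+\sum_{k\ge0}4^{k+1}\cdot9\cdot8^{-k}\Big)=C_1.\qquad∎$$

For classification we can use only the level zero. An independent draw $g$ from the prior will take the place of the other levels.

**Lemma 4.** *Let $\mathcal H$ be convex with $D_0(\gamma)\le d$, where $d\ge1$, and let $h$ have a prior on $\mathcal H$. Suppose that on a finite set $G$ we have $w(x)\ge2\gamma$ and $E|h(x)|\le Kw(x)$, for an integer $K\ge2$. Then there is a message $M$ with $I(h;M)\le Cd\log^2K$ and*
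$$\sum_{x\in G}E\min\big\{E(h(x)^+\mid M),\,E(h(x)^-\mid M)\big\}\le C_2\sum_{x\in G}w(x),$$
*where $C_2$ is absolute.*

**Proof.** Let $X\in G$ be independent of everything else, with law $\nu$ proportional to $w$. Put $\xi=h(X)/w(X)$. For $A\subset(0,\infty)$ and $A'\subset(-\infty,0)$, define
$$\Omega(A,A')=E\min\big\{E(|\xi|I_{\{\xi\in A\}}\mid X,M),\ E(|\xi|I_{\{\xi\in A'\}}\mid X,M)\big\}.$$
We must show that $\Omega((0,\infty),(-\infty,0))\le C_2$.

The function $\Omega$ is monotone and subadditive in each argument. For every event $T$ determined by $(X,M)$,
$$\Omega(A,A')\le E(|\xi|;\,\xi\in A,\,T^c)+E(|\xi|;\,\xi\in A',\,T). \tag{6}$$
Values with $|\xi|<1$ contribute at most 2.

The message $M$ has several parts, each obtained from Lemma 1 with the measure $\nu$. The first part describes $h$ itself, with $\eta=K^{-17}$. Take $T$ to be the event that its report at $X$ is $+$. Then (6) gives
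$$\Omega\big([1,K^{17}),(-K^{17},-1]\big)\le1.$$

Next let $b=K,2K,4K,\ldots$. Since $\xi$ is bounded, finitely many $b$ suffice. For each $b$ we add parts with information at most $Cd\,b^{-1}\log^2b$, and show that
$$\Omega\big(A,(-(2b)^{17},-1]\big)\le C/b,\qquad A=[b^{17},(2b)^{17}). \tag{7}$$
The same parts give the mirror image of (7), with the signs interchanged. Summing over $b$ then proves the lemma. We use $\eta=(2b)^{-24}$, and split the negative interval in (7) in two.

*(i) Large negative values: $A'=(-(2b)^{17},-b^4]$.* Describe the function $u$ in (3) with $\lambda=1$ and $B=b$. Then
$$b\,u(X)/w(X)=\xi+\zeta,\qquad E(|\zeta|\mid X,h)\le bK\le b^2.$$
If $|\xi|\ge b^4$ and $|\zeta|\le b^4/2$, then $u(X)$ has the sign of $\xi$, and $|u(X)|\ge\gamma$. Let $T$ be the event that the report is $+$. By (6) and Markov's inequality,
$$\Omega(A,A')\le2K/b^2+(2b)^{17}\eta\le3/b.$$

*(ii) Small negative values: $A'=(-b^4,-1]$.* Describe the function $u$ in (3) with $\lambda=1/(8b)$ and $B=b^7$. Do this $b^6$ times, independently given $h$. In each repetition,
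$$\frac{u(X)}{w(X)}=\frac{\xi}{8b^8}+\zeta,\qquad \zeta=(1-\lambda)\frac{g(X)}{w(X)}+\frac\lambda B\sum_{i\ge2}\frac{h^{(i)}(X)}{w(X)}.$$
Put $p(x)=P\{h(x)\le-w(x)\}$. Let $T$ be the event that either $p(X)\le b^{-5}$ or all $b^6$ reports are $+$.

The case $p(X)\le b^{-5}$ contributes at most $b^4b^{-5}=1/b$ to (6). The event that some report errs contributes at most $(2b)^{17}b^6\eta\le1/b$. It remains to treat the case where $p(X)>b^{-5}$ and no report errs.

Suppose first that $\xi\in A'$. Given $(X,h)$, the two terms of $\zeta$ are independent. The first is at most $-7/8$ with probability at least $p(X)$. The second has absolute mean at most $\lambda K\le1/8$, so it is at most $1/4$ with probability at least $1/2$. If both events occur, then $u(X)\le-w(X)/2\le-\gamma$, and the report is $-$. The probability that this happens in no repetition is at most $e^{-b/2}$. The contribution to (6) is therefore at most $Ke^{-b/2}\le C/b$.

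Now suppose that $\xi\in A$. If $|\zeta|\le b^9/16$, then $u(X)\ge w(X)$, and the report is $+$. Since $E(|\zeta|\mid X,h)\le K\le b$, some repetition has $|\zeta|>b^9/16$ with conditional probability at most $16/b^2$. The contribution is at most $16K/b^2\le16/b$.

This proves (7). By Lemmas 1 and 2, the information used for this $b$ is at most $(1/b+b^6/b^7)\,Cd\log^2b$, as required. ∎

### C. A Bayes risk bound

To obtain exponential tails, we allow the labels to deviate from the model.

**Lemma 5.** *Fix $x_1,\ldots,x_N$, let $h$ have a prior on a convex class $\mathcal H$, and write $h_i=h(x_i)$. Given $h$, let $V\in\{\pm1\}^N$ have a law $Q_h$, and put $\Delta=E\,\mathrm{KL}(Q_h\|P_h)$. Let $m_i=E(h_i\mid V_{-i})$. Then for every $\gamma>0$,*
$$\sum_iE(m_i-h_i)^2\le C\{N\gamma^2+D(\gamma)+\Delta\}, \tag{8}$$
$$\sum_iE(-h_i\operatorname{sgn}m_i)^+\le C\{N\gamma^2+D_0(\gamma)+\Delta\}/\gamma. \tag{9}$$

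**Proof.** Regard $\mathcal H$ as a class on $\{1,\ldots,N\}$. This increases neither dimension. If $D(\gamma)=0$, each $h_i$ lies in an interval of length $2\gamma$, and (8) follows. If $D_0(\gamma)=0$, then for each $i$ either $h_i<\gamma$ always or $h_i>-\gamma$ always, and (9) follows. So in each part we may assume that the relevant dimension $d$ satisfies $1\le d<\infty$. This forces $\gamma\le1$. We may also assume that $\Delta<\infty$.

Reveal the labels in a uniformly random order, independent of $(h,V)$. Let $\mathcal D_t$ consist of the first $t$ indices and their labels, and let $U_t$ be the set of remaining indices. Put $t_j=2^j-1$, and let $J$ be the largest integer with $t_J\le N/2$. Then $2^J>N/4$.

Each $i$ belongs to $U_{t_J}$ with probability at least $1/2$. In that case the revealed labels are part of $V_{-i}$, and extra information cannot increase a Bayes risk. Thus the left side of (8), or of (9), is at most twice the corresponding Bayes risk given $\mathcal D_{t_J}$, summed over $U_{t_J}$.

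*Further labels can replace a message.* Let $M$ be generated from $(h,\mathcal D_t)$ and fresh randomness. For $\tau\ge t$, put
$$v_\tau(i)=\operatorname{Var}\{E(h_i\mid M,\mathcal D_\tau)\mid\mathcal D_\tau\}.$$
We claim that
$$\sum_{\tau=t}^{N-1}\frac1NE\sum_{i\in U_\tau}v_\tau(i)\le4\{I(h;M\mid\mathcal D_t)+\Delta\}. \tag{10}$$

The next index to be revealed is uniform on $U_\tau$. By Pinsker's inequality, the divergence between two random signs with means $y$ and $y'$ is at least $(y-y')^2/2$. The chain rule therefore gives
$$\sum_{\tau=t}^{N-1}\frac1NE\sum_{i\in U_\tau}\operatorname{Var}\{E(V_i\mid M,\mathcal D_\tau)\mid\mathcal D_\tau\}\le2I(M;\mathcal D_N\mid\mathcal D_t)\le2I(h;M\mid\mathcal D_t).$$
Let $e_\tau(i)=E(V_i\mid h,\mathcal D_\tau)-h_i$. The chain rule for $\mathrm{KL}(Q_h\|P_h)$, taken in the random order, similarly gives
$$\sum_{\tau=0}^{N-1}\frac1NE\sum_{i\in U_\tau}e_\tau(i)^2\le2\Delta.$$
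Finally, $E(h_i\mid M,\mathcal D_\tau)=E(V_i\mid M,\mathcal D_\tau)-E(e_\tau(i)\mid M,\mathcal D_\tau)$. Together these prove (10).

*Proof of (8).* Put
$$\Theta_t=\frac1NE\sum_{i\in U_t}\operatorname{Var}(h_i\mid\mathcal D_t).$$
This is nonincreasing in $t$, and $\Theta_0\le1$. Given $\mathcal D_{t_j}$, apply Lemma 3 to the posterior, with $\theta=1/4$ and mass $1/N$ at each point of $U_{t_j}$. For $t_j\le\tau<t_{j+1}$, the variance decomposition gives
$$\Theta_{t_{j+1}}\le\Theta_\tau\le\tfrac14\Theta_{t_j}+C_1\gamma^2+\frac1NE\sum_{i\in U_\tau}v_\tau(i).$$
Average over these $2^j$ values of $\tau$, and use (10):
$$\Theta_{t_{j+1}}\le\tfrac14\Theta_{t_j}+C_1\gamma^2+C(d+\Delta)2^{-j}.$$
Iteration gives $\Theta_{t_J}\le C\{\gamma^2+(d+\Delta)2^{-J}\}$, which proves (8).

*Proof of (9).* Put
$$p_t(i)=E(h_i^+\mid\mathcal D_t),\qquad q_t(i)=E(h_i^-\mid\mathcal D_t),\qquad\rho_t(i)=\min\{p_t(i),q_t(i)\}.$$
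The Bayes excess risk at $i$ is $\rho_t(i)$. By concavity, both $\rho_t(i)$ and $\sqrt{p_t(i)q_t(i)}$ are supermartingales. The second is the potential used for boosting by Kearns and Mansour (1999).

Choose an absolute constant $\delta$, the reciprocal of an integer, with $8C_2\delta\le1/64$. Put $\beta=2\gamma/\delta$, and define
$$A_j=\{i\in U_{t_j}:\rho_{t_l}(i)>\beta\text{ for all }l\le j\},\qquad \Phi_j=\frac1NE\sum_{i\in A_j}\sqrt{p_{t_j}(i)q_{t_j}(i)}.$$
For each $i$, stop at the first $l$ with $\rho_{t_l}(i)\le\beta$. The supermartingale property gives
$$\frac1NE\sum_{i\in U_{t_J}}\rho_{t_J}(i)\le\beta+\Phi_J. \tag{11}$$

Fix $j<J$ and write $t=t_j$. Given $\mathcal D_t$, split $A_j$ into the sets
$$G_k=\big\{i\in A_j:4^k\le\max\{p_t(i),q_t(i)\}/\rho_t(i)<4^{k+1}\big\},\qquad k\ge0.$$
On $G_k$ we have $p_t+q_t\le8\cdot4^k\rho_t$ and $\sqrt{p_tq_t}\ge2^k\rho_t\ge2^k\beta$. Apply Lemma 4 to the posterior on $G_k$, with $w=\delta\rho_t$ and $K=8\cdot4^k/\delta$. This gives a message $M_k$ with
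$$I(h;M_k\mid\mathcal D_t)\le Cd(k+1)^2.$$

Let $t\le\tau<t_{j+1}$. Put $b_i=E(h_i\mid M_k,\mathcal D_\tau)$ and $v_{k,\tau}(i)=\operatorname{Var}(b_i\mid\mathcal D_\tau)$. Also put
$$\bar\rho_i=E\big[\min\{E(h_i^+\mid M_k,\mathcal D_\tau),E(h_i^-\mid M_k,\mathcal D_\tau)\}\bigm|\mathcal D_\tau\big].$$
Then $p_\tau(i)=\bar\rho_i+E(b_i^+\mid\mathcal D_\tau)$ and $q_\tau(i)=\bar\rho_i+E(b_i^-\mid\mathcal D_\tau)$. Every bounded variable $b$ satisfies $4Eb^+Eb^-=(E|b|)^2-(Eb)^2\le\operatorname{Var}b$. Suppressing $i$, we obtain
$$\sqrt{p_\tau q_\tau}\le\sqrt{\bar\rho\,(p_\tau+q_\tau)}+\tfrac12\sqrt{v_{k,\tau}}. \tag{12}$$

By Lemma 4 and the concavity of the minimum, $\sum_{G_k}E(\bar\rho\mid\mathcal D_t)\le C_2\delta\sum_{G_k}\rho_t$. So the Cauchy–Schwarz inequality bounds the first term of (12):
$$\sum_{G_k}E\Big[\sqrt{\bar\rho\,(p_\tau+q_\tau)}\Bigm|\mathcal D_t\Big]\le\sqrt{8C_2\delta}\;2^k\sum_{G_k}\rho_t\le\frac18\sum_{G_k}\sqrt{p_tq_t}.$$
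For the second term, on $G_k$,
$$\tfrac12\sqrt{v_{k,\tau}}\le\frac18\sqrt{p_tq_t}+\frac{v_{k,\tau}}{2\sqrt{p_tq_t}}\le\frac18\sqrt{p_tq_t}+\frac{v_{k,\tau}}{2^{k+1}\beta}.$$

Now $A_{j+1}\subset A_j\cap U_\tau$, and the latter set is determined by $\mathcal D_\tau$. Hence
$$\Phi_{j+1}\le\frac1NE\sum_{A_j\cap U_\tau}\sqrt{p_\tau q_\tau}\le\frac14\Phi_j+\sum_{k\ge0}\frac1{2^{k+1}\beta}\cdot\frac1NE\sum_{i\in U_\tau}v_{k,\tau}(i).$$
Average over $\tau$, and apply (10) to each $M_k$:
$$\Phi_{j+1}\le\tfrac14\Phi_j+C(d+\Delta)2^{-j}/\gamma.$$
Since $\Phi_0\le1\le d/\gamma$, iteration gives $\Phi_J\le C(d+\Delta)2^{-J}/\gamma$. With (11), this proves (9). ∎

### D. The main results

**Proof of Theorem 1.** We first bound $\Psi_{\mathbf x}(\phi_{\mathbf x})$ for a tuple of length $N\le n$.

Consider a game in which nature chooses $h\in\mathcal H$ and a label law $Q$ with $\mathrm{KL}(Q\|P_h)<\infty$. The statistician chooses a rule $\phi$ and pays
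$$E_QL(\phi,h,V)-C_3\,\mathrm{KL}(Q\|P_h).$$
Under a prior on $(h,Q)$, convexity of the divergence gives $\Delta\le E\,\mathrm{KL}(Q\|P_h)$. Apply (8) with $\gamma_1$ and (9) with $\gamma_0$. For a suitable absolute $C_3\ge1$, the posterior mean rule then has average payoff at most $C_3n\gamma_0^2$.

As $\phi$ varies, the functions $E_QL(\phi,h,V)$ are uniformly equicontinuous in the bounded finite-dimensional vector $(h(x_1),\ldots,h(x_N),Q)$. Partition nature's choices into finitely many small cells. In each cell choose a point whose divergence is close to the infimum over the cell. Up to an arbitrarily small error, this point gives at least the payoff of any other point in its cell, for every rule.

The minimax theorem for a finite parameter set now gives a finite mixture of rules whose payoff is at most $(C_3+1)n\gamma_0^2$ for all $(h,Q)$. Take the pointwise median of this mixture, and approximate its values by rationals with the same signs. By (2), the resulting rule satisfies
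$$E_QL(\phi,h,V)\le2C_3\,\mathrm{KL}(Q\|P_h)+(2C_3+3)n\gamma_0^2\qquad\text{for all }(h,Q).$$
Set $c_0=1/(2C_3)$. The identity $\log E_Pe^{g}=\sup_Q\{E_Qg-\mathrm{KL}(Q\|P)\}$ yields
$$\Psi_{\mathbf x}(\phi_{\mathbf x})\le Cn\gamma_0^2. \tag{13}$$

Now return to the i.i.d. sample. For $n/2<N\le n$, let $Z^N_{-i}$ denote $Z_1,\ldots,Z_N$ without $Z_i$. Put
$$\ell_N=\ell\big(\hat h_{N-1}(X_N),h(X_N)\big),\qquad \Lambda_N=\sum_{i=1}^N\ell\big(\hat h_{N-1}(X_i;Z^N_{-i}),h(X_i)\big).$$
By (2), $\Lambda_N$ is at most twice the average of $L(\phi_{\mathbf x},h,V)$ over the $N!$ orderings of the sample. Condition on the features, and use (13) and Jensen's inequality. This gives
$$Ee^{c_0\Lambda_N/2}\le e^{Cn\gamma_0^2}. \tag{14}$$

With sums over $n/2<N\le n$, define
$$A=\sum_N\int\ell(\hat h_{N-1},h)\,d\mu,\qquad B=\sum_N\ell_N,\qquad\Gamma=\sum_N\Lambda_N/N.$$
Let $\lambda=c_0/4$. A variable $\omega\in[0,1]$ with mean $p$ satisfies $Ee^{-\lambda\omega}\le e^{-\lambda p/2}$ and $Ee^{\lambda\omega}\le e^{2\lambda p}$. Conditioning each $\ell_N$ on $Z_1,\ldots,Z_{N-1}$ therefore gives
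$$Ee^{\lambda(A/2-B)}\le1.$$

Let $\mathcal S_N$ be generated by the unordered sample $\{Z_1,\ldots,Z_N\}$ together with $Z_{N+1},\ldots,Z_n$. These $\sigma$-fields increase as $N$ decreases. Since $\hat h_{N-1}$ is symmetric in its data, $\ell_N$ is $\mathcal S_{N-1}$-measurable, and $E(\ell_N\mid\mathcal S_N)=\Lambda_N/N$. Hence
$$Ee^{\lambda(B-2\Gamma)}\le1.$$

Since $\sum_N1/N\le1$, (14) and Jensen's inequality give $Ee^{2\lambda\Gamma}\le e^{Cn\gamma_0^2}$. Hölder's inequality, applied to these three bounds, yields
$$Ee^{\lambda A/6}\le e^{Cn\gamma_0^2}.$$
Finally, (2) gives $\gamma_0^2W/6\le\int\ell(\hat h,h)\,d\mu\le4A/n$. Thus $E\exp(cn\gamma_0^2W)\le\exp(Cn\gamma_0^2)$. The two assertions follow from the inequalities of Jensen and Markov. ∎

**Proof of Theorems 2 and 4.** For the upper bounds, let $\gamma_1\downarrow\varepsilon_n$ and $\gamma_0\downarrow\varepsilon_n^0$ in Theorem 1.

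For the lower bounds we use Assouad's argument. Suppose that $x_1,\ldots,x_d$ are $\gamma$-shattered at levels $\alpha$. Then
$$\alpha+[-\gamma,\gamma]^d\subset\{(h(x_1),\ldots,h(x_d)):h\in\mathcal H\}. \tag{15}$$
Indeed, the convex hull of the $2^d$ vectors $(h_s(x_i)-\alpha_i)_{i\le d}$ has support function at least $\gamma\|\cdot\|_1$.

For Theorem 2, average this cube with a member of $\mathcal H$ bounded in absolute value by $1-2a$. The result is a cube of half-width $\gamma/2$ inside $[-1+a,1-a]^d$. For Theorem 4, where $\alpha=0$, use $[-\gamma/2,\gamma/2]^d$ and set $a=1/2$. In either case let $\alpha'$ be the center of the cube.

Take $\mu$ uniform on the $d$ points, and put $\theta=\frac12\min\{\gamma,\sqrt{ad/n}\}$. Let $h$ take the values $\alpha'+\theta s$, with $s$ uniform on $\{\pm1\}^d$. If two sign vectors differ in one coordinate, the divergence between their sample laws is at most $(n/d)\,4\theta^2/a\le1$. Their total variation distance is then less than $3/4$. So every procedure misjudges each $s_i$ with probability at least $1/8$.

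It follows that $R\ge\theta^2/32$ in the first case, and $r\ge\theta/8$ in the second. Taking the supremum over $\gamma$ and over the shattered sets gives the lower bounds. ∎

**Proof of Theorem 3.** Suppose that $d$ points are $\epsilon$-shattered, and let $\mu$ be uniform on them. Greedy selection and Hoeffding's inequality give at least $e^{d/3}$ sign vectors whose pairwise Hamming distances exceed $d/16$. The corresponding vertices of the cube (15) prove the lower bound.

For the upper bound, let $h$ be uniform on a set of $m$ functions as in the definition of $M_{\rm loc}(\epsilon)$. Then $\int\operatorname{Var}h\,d\mu\le\epsilon^2$. Put $\gamma=\epsilon/(8\sqrt{C_1})$. If $D(\gamma)=0$, all members of $\mathcal H$ are pointwise within $2\gamma<\epsilon/2$ of one another, so $m=1$.

Otherwise, Lemma 3 with $\theta=1/64$ gives a message with
$$I(h;M)\le CD(\gamma),\qquad E\|h-E(h\mid M)\|_2^2\le\epsilon^2/32.$$
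With probability at least $1/2$, the function $E(h\mid M)$ is within $\epsilon/4$ of $h$, and so identifies it. Fano's inequality gives $\frac12\log m\le CD(\gamma)+\log2$. Since $D(\gamma)\ge1$, the result follows. ∎

**Proof of Corollary 1.** Suppose that the functions $h_s$ $\gamma$-shatter a set at some levels. The functions $\theta(h_s-h_{-s})$ belong to $\mathcal H$, and they $2\theta\gamma$-shatter the same set at level zero. Hence $D_0(2\theta\gamma)\ge D(\gamma)$, and $\varepsilon_n^0\ge2\theta\varepsilon_n$. Now combine Theorem 4, the upper bound of Theorem 2, and the inequality $\mathcal E(\hat f)\le2\|\hat f-f\|_2$.

For the last assertion, note that $\frac12+\frac12(f-g)$ is the average of $f$ and $1-g$. ∎
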